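\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\var}{\mathsf{var}}
\newcommand{\itw}{\mathsf{itw}}
\newcommand{\adobdd}{\wedge_d\text{-OBDD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the non-FPT lower bounds for structured and ordered decision DNNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calì, Capelli and Razgon proved that some CNF-formulas with $n$ variables and incidence treewidth $k$ need size $n^{\Omega(k)}$ in two restrictions of decision DNNF: structured decision DNNF, in which both decision nodes and AND-nodes respect a vtree, and OBDD with decomposable AND-nodes. We prove both bounds by one short argument on one family of formulas. The proof is elementary and invokes no earlier lower bound on branching programs or on matching width.
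\end{abstract}

\section{Introduction}

Many programs that count the models of a CNF-formula branch on variables, split the remaining formula into independent components and cache the results. A run of such a program traces a circuit called a decision DNNF, or decDNNF~\cite{HD05}. A lower bound on the size of these circuits is therefore a lower bound on running time.

Model counting is fixed-parameter tractable (FPT) in the treewidth of the primal graph, and even in the treewidth of the incidence graph~\cite{SS10}. For the first parameter, decDNNF of FPT size always exist~\cite{OD14}. For the second, Calì, Capelli and Razgon~\cite[Theorems~3 and~13]{CCR17} proved $n^{\Omega(k)}$ lower bounds for two subclasses: \emph{structured decDNNF}, whose nodes follow a fixed tree on the variables, and $\adobdd$, whose decision nodes follow a fixed linear order.

They treat the two classes separately. For the first, they show that the tree must be linear, convert the circuit to a read-once branching program, remove a long clause, and apply a lower bound of Razgon~\cite{Raz16}. For the second, they decompose the function left by a partial assignment into a conjunction of subcircuits, locate a long clause in one of them, and prove a replacement property for subcircuits. They then apply this to induced matchings in Razgon's bounded-degree graphs of large matching width. Calì and Razgon~\cite{CR25} later recast the second proof as a general fooling-set method, still relying on those graphs.

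We give one self-contained proof of both theorems. The main simplification is to look only at paths from the root to a $0$-sink. If such a path rejects an assignment, it tests every variable whose flip would turn that assignment into a model. One of these paths provides an order on the variables, and others provide many distinct nodes. No circuit is transformed and no residual function is decomposed. The two restrictions enter only through a common property of triples of variables (Lemma~\ref{lem:triple}).

Several ingredients come from earlier work. Blowing up the nodes of a tree into blocks and giving each edge clause a private variable are ideas of Razgon~\cite{Raz14}. He also finds a matching by an induction that selects a middle subtree, an argument that is classical for layouts of trees~\cite{EST94}. We shorten this step by taking a majority vote in each block. From~\cite{CCR17} we take the clause on all vertices that forces a long path, the clauses on the two sides of a bipartite graph, and the assignments indexed by subsets of a matching. The two families of~\cite{CCR17} have one and two long clauses respectively. Ours has all three, each with a private variable that can turn it off.

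Section~\ref{sec:prelim} gives the definitions and two simple facts about circuits. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:future} discusses its limits.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Formulas and graphs}

We write $\var(F)$ for the set of variables of a CNF-formula $F$. Assignments are always total, and a \emph{model} of $F$ is an assignment that satisfies it. We write $[m]$ for $\{1,\ldots,m\}$.

A \emph{matching} is a set of pairwise disjoint edges. A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of vertices, called \emph{bags}, such that each edge lies in some bag and the bags containing any given vertex form a non-empty connected part of the tree. The \emph{treewidth} is the least $k$ for which there is such a decomposition with bags of size at most $k+1$. The \emph{incidence graph} of $F$ joins each clause to the variables occurring in it. Its treewidth is the \emph{incidence treewidth} $\itw(F)$.

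In a rooted tree, a \emph{subtree} always consists of a node and all its descendants.

\subsection{Decision DNNF}

We use the models of~\cite{CCR17}. A \emph{decDNNF} $Z$ is a rooted DAG whose sinks are labelled $0$ or $1$. Every other node has two outgoing edges. It is either an \emph{$\wedge$-node} or a \emph{decision node}. A decision node is labelled with a variable, and its edges are labelled $0$ and $1$. For a node $\alpha$, let $\var(\alpha)$ be the set of variables labelling nodes reachable from $\alpha$, including $\alpha$ itself. No variable may label two nodes of one path, and each $\wedge$-node must be \emph{decomposable}: its children $\alpha_1,\alpha_2$ satisfy $\var(\alpha_1)\cap\var(\alpha_2)=\emptyset$. The \emph{size} of $Z$ is its number of edges, which is at least its number of decision nodes.

A path \emph{tests} $v$ if it uses an edge leaving a node labelled $v$. It is \emph{compatible} with an assignment $\sigma$ if, for every $v$, any such edge is labelled $\sigma(v)$. A \emph{rejecting path} for $\sigma$ is a path from the root to a $0$-sink that is compatible with $\sigma$. The circuit \emph{computes} $F$ if the models of $F$ are exactly the assignments with no rejecting path.

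The next lemma is the standard fact that a certificate contains every sensitive variable.

\begin{lemma}
\label{lem:flip}
Let $Z$ be a decDNNF computing $F$ and let $P$ be a rejecting path for $\sigma$. If flipping $v$ in $\sigma$ gives a model of $F$, then $P$ tests $v$.
\end{lemma}
\begin{proof}
Otherwise $P$ would be a rejecting path for that model.
\end{proof}

\subsection{Restricted decDNNF}

A decDNNF is an $\adobdd$ if there is a linear order on the variables such that every path tests its variables in increasing order.

A \emph{vtree} is a rooted binary tree whose leaves are the variables. It \emph{separates} two sets of variables if some node has the first set under one child and the second set under the other. A decDNNF is \emph{structured} if a single vtree separates
\begin{itemize}
\item $\var(\alpha_1)$ from $\var(\alpha_2)$, for every $\wedge$-node with children $\alpha_1,\alpha_2$, and
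\item $\{v\}$ from $\var(\alpha)\setminus\{v\}$, for every decision node $\alpha$ with label $v$.
\end{itemize}

\begin{lemma}
\label{lem:triple}
Let $u,v,w$ be distinct variables. In a structured decDNNF or an $\adobdd$, there are no nodes $\alpha$ labelled $u$ and $\beta$ labelled $v$ such that $\{u,v,w\}\subseteq\var(\alpha)\cap\var(\beta)$.
\end{lemma}
\begin{proof}
In an $\adobdd$, such nodes would give $u<v$ and $v<u$. In a structured decDNNF, $\alpha$ would give a subtree of the vtree containing $v,w$ but not $u$, and $\beta$ one containing $u,w$ but not $v$. This is impossible, since two subtrees that share the leaf $w$ are nested.
\end{proof}

\section{Lower bound for structured decDNNF and $\adobdd$}
\label{sec:lb}

We prove the following statement, which contains both main theorems of~\cite{CCR17}.

\begin{theorem}
\label{thm:main}
For every $k\geq 1$ there is an infinite family of CNF-formulas $F$ with $\itw(F)=k$ such that every structured decDNNF and every $\adobdd$ computing $F$ has size at least $n^{k/28}$, where $n=|\var(F)|$.
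\end{theorem}

Section~\ref{sec:inst} builds the formulas from a bipartite graph. Section~\ref{sec:match} shows that every order on its vertices is crossed by a large matching. Section~\ref{sec:count} turns subsets of this matching into distinct nodes of the circuit.

\subsection{Instances}
\label{sec:inst}

Let $r,h\geq1$ and let $T$ be the complete ternary tree of height $h$, which has $3^h$ leaves. Define a graph $G=(V,E)$ by replacing each node $t$ of $T$ with a \emph{block} $V_t$ of $2r-1$ vertices, and joining two vertices whenever their blocks belong to adjacent nodes. Let $X$ and $Y$ be the unions of the blocks at even and at odd depth. They are the two sides of a bipartition of $G$.

Regard the vertices as variables and take the clauses
\[
\neg u\vee\neg v\quad(uv\in E),\qquad
C_X=\bigvee_{v\in X}v,\qquad
C_Y=\bigvee_{v\in Y}v,\qquad
C_V=\bigvee_{v\in V}v.
\]
The formula $F_{r,h}$ consists of the clauses $C\vee s_C$, where $C$ ranges over this list and $s_C$ is a new variable, the \emph{switch} of $C$. To \emph{activate} a set of clauses means to set their switches to $0$ and all other switches to $1$. The formula then reduces to the conjunction of the activated clauses.

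\begin{lemma}
\label{lem:itw}
We have $\itw(F_{r,h})\leq 4r$.
\end{lemma}
\begin{proof}
Give each node $t$ of $T$ the bag made of $V_t$, the block of the parent of $t$ if there is one, and the three long clauses. It has at most $2(2r-1)+3=4r+1$ elements. For each edge $uv$ of $G$, attach to a bag containing $u$ and $v$ a new bag made of $u$, $v$ and the clause of $uv$. Finally, for each clause, attach to a bag containing it a new bag made of the clause and its switch. The result is a tree decomposition of the incidence graph.
\end{proof}

\subsection{A matching across every order}
\label{sec:match}

\begin{lemma}
\label{lem:match}
For every linear order $<$ on $V$, the graph $G$ has a matching $x_1y_1,\ldots,x_my_m$ with $m\geq rh/2$ such that $x_i<y_j$ for all $i,j$, and all the $x_i$ lie on the same side of the bipartition.
\end{lemma}
\begin{proof}
Given a prefix $L$ of the order, call a node of $T$ \emph{early} if at least $r$ vertices of its block are in $L$, and \emph{late} otherwise. The block of a late node has at least $r$ vertices outside $L$. Say that $L$ \emph{splits} an edge of $T$ if one end is early and the other is late. We show by induction that in each subtree of height $d\geq1$, some prefix splits $d$ pairwise disjoint edges.

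Let $d=1$. As $L$ grows from $\emptyset$ to $V$, the nodes become early one at a time. So some prefix makes exactly one node of the subtree early, and it splits an edge of the subtree.

Let $d\geq2$. The induction hypothesis gives prefixes $L_1,L_2,L_3$ for the subtrees $S_1,S_2,S_3$ rooted at the three children. Number them so that $L_1\subseteq L_2\subseteq L_3$. Some node of $S_1$ is early for $L_1$, hence for $L_2$. Some node of $S_3$ is late for $L_3$, hence for $L_2$. The path between these two nodes avoids $S_2$ and contains an edge split by $L_2$. Adding it to the $d-1$ edges in $S_2$ completes the induction.

Thus some prefix $L$ splits $h$ pairwise disjoint edges of $T$. For at least $h/2$ of them, the depths of the early ends have the same parity. For each of these edges, match $r$ vertices of the early block that lie in $L$ with $r$ vertices of the late block that lie outside $L$.
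\end{proof}

\subsection{Lower bound}
\label{sec:count}

\begin{lemma}
\label{lem:count}
Let $h\geq4$ and let $Z$ be a structured decDNNF or an $\adobdd$ computing $F_{r,h}$. Then $Z$ has at least $2^{rh/2-2}$ decision nodes.
\end{lemma}
\begin{proof}
\emph{The order.} Activate only $C_V$ and set all variables of $V$ to $0$. By Lemma~\ref{lem:flip}, a rejecting path $P$ for this assignment tests every variable of $V$. Order $V$ as it is tested on $P$, and take the matching $x_1y_1,\ldots,x_my_m$ of Lemma~\ref{lem:match}. Note that $m\geq2$. We assume that the $x_i$ lie in $X$ and the $y_j$ in $Y$; otherwise, use $C_X$ in place of $C_Y$ below. The node of $P$ labelled $x_i$ has all the $y_j$ below it, so Lemma~\ref{lem:triple} gives:
\begin{itemize}
\item[$(*)$] if $\alpha$ is labelled with some $y_j$ and $\var(\alpha)$ contains at least two of $y_1,\ldots,y_m$, then $\var(\alpha)$ contains no $x_i$.
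\end{itemize}

\emph{The nodes.} For $A,B\subseteq[m]$, let $\sigma(A,B)$ be the assignment that activates $C_Y$ and the $m$ clauses $\neg x_i\vee\neg y_i$, sets $x_i=1$ for $i\in A$ and $y_j=1$ for $j\in B$, and sets the rest of $V$ to $0$. Then
\[
\sigma(A,B)\text{ is a model}\quad\Longleftrightarrow\quad B\neq\emptyset\ \text{ and }\ A\cap B=\emptyset.
\]
For each $A\subseteq[m-2]$, fix a rejecting path for $\sigma(A,\emptyset)$. By Lemma~\ref{lem:flip}, it tests every $y_j$ with $j\notin A$. Let $\alpha_A$ be its first node labelled with one of $y_1,\ldots,y_m$, and let $P_A$ be its part from the root to $\alpha_A$. We have:
\begin{itemize}
\item[(a)] $P_A$ tests no $y_j$, so it is compatible with $\sigma(A,B)$ for every $B$;
\item[(b)] $\var(\alpha_A)$ contains $y_j$ for every $j\notin A$, in particular $y_{m-1}$ and $y_m$;
\item[(c)] $\var(\alpha_A)$ contains no $x_i$, by (b) and $(*)$.
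\end{itemize}

\emph{The nodes are distinct.} Suppose that $\alpha_A=\alpha_{A'}=\alpha$ with $A\neq A'$, say $j\in A\setminus A'$. Let $Q$ be a rejecting path for $\sigma(A,\{j\})$.

If $Q$ passes through $\alpha$, follow $P_{A'}$ to $\alpha$ and continue along $Q$. By (a) and (c), this is a rejecting path for $\sigma(A',\{j\})$. But that assignment is a model, a contradiction.

If $Q$ avoids $\alpha$, let $\gamma$ be the first node at which $Q$ and $P_A$ take different edges. Both paths are compatible with $\sigma(A,\{j\})$, so $\gamma$ is an $\wedge$-node. Before $\gamma$, the path $Q$ tests neither $y_j$ nor $y_m$, by (a). After $\gamma$, it tests no variable of $\var(\alpha)$, by decomposability, and $y_j,y_m\in\var(\alpha)$ by (b) applied to $A'$. So $Q$ never tests $y_j$ or $y_m$, and it is also a rejecting path for $\sigma(A,\{m\})$. That assignment is a model too, again a contradiction.

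Hence the nodes $\alpha_A$ are distinct, and there are $2^{m-2}\geq2^{rh/2-2}$ of them.
\end{proof}

It remains to choose the parameters and to make the treewidth exactly $k$.

\begin{proof}[Proof (of Theorem~\ref{thm:main}).]
Let $D_k=\bigwedge_{i=1}^k(z_1\vee\dots\vee z_k\vee z'_i)$, a formula on $2k$ new variables. Its incidence graph is $K_{k,k}$ with $k$ pendant vertices, so $\itw(D_k)=k$.

For $k\geq4$, let $r=\lfloor k/4\rfloor\geq k/7$ and $F=F_{r,h}\wedge D_k$. By Lemma~\ref{lem:itw}, $\itw(F)=k$. The proof of Lemma~\ref{lem:count} applies unchanged to $F$ once every assignment in it sets the variables of $D_k$ to $1$. For fixed $k$, the formula $F$ has $n=O(3^h)$ variables, so $n\leq4^{h-4}$ for all large $h$. For each such $h$, a circuit of either class computing $F$ has size at least
\[
2^{rh/2-2}\;\geq\;\bigl(4^{h-4}\bigr)^{r/4}\;\geq\;n^{r/4}\;\geq\;n^{k/28}.
\]

For $k\leq3$, take $F=(v_1\vee\dots\vee v_\ell)\wedge D_k$, which has incidence treewidth $k$. It depends on every $v_i$, so any decDNNF computing it has size at least $\ell=n-2k$. This exceeds $n^{k/28}$ for all large $\ell$.
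\end{proof}

\section{Future research}
\label{sec:future}

As far as we know, it is still open whether unrestricted decDNNF have FPT size in the incidence treewidth. Our proof uses the restrictions only to obtain $(*)$, which carries the order of one path over to the others. In particular, it never uses the vtree condition on $\wedge$-nodes.

The condition on decision nodes, however, cannot be dropped for these instances. Removing three clauses from $F_{r,h}$ leaves a formula of primal treewidth $O(r)$. Calì and Razgon~\cite{CR25} show that such formulas have decDNNF of FPT size in which only the $\wedge$-nodes are required to respect a vtree. A non-FPT lower bound for that model, or for all decDNNF, will therefore need different formulas.

\end{document}
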